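\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\golog}{\textsc{Golog}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\Un}[1]{\mathbin{\mathbf{U}_{#1}}}
\newcommand{\Fu}{\mathbf{F}}
\newcommand{\Fo}{\mathbf{F}^{\circ}}
\newcommand{\Go}{\mathbf{G}^{\circ}}
\newcommand{\CR}{\mi{CR}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}

\title{Symbolic Control of Finite-Domain Golog Programs\\ against MTL Constraints: A Short Decidability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timing requirements of a robot can be written in Metric Temporal Logic (MTL) and enforced by a controller that runs alongside its Golog program. Hofmann and Schupp state that the existence of such a controller is decidable for finite-domain programs and MTL over finite traces. Their procedure searches for a symbolic controller, which bases its decisions on a symbolic trace of the program and not on exact time stamps. We give a short proof of decidability for symbolic controllers, also allowing them any given finite set of clock observations. The proof needs no alternating timed automata, no bisimulation, and no theory of better-quasi-orderings. Its only external results are K\H{o}nig's lemma and Ramsey's theorem for pairs. We also show that the restriction to symbolic controllers cannot be dropped: if controllers see exact time stamps, as the original definition literally permits, the problem is undecidable.
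\end{abstract}

\section{Introduction}

A \golog{} program says what a robot should do, but the hardware often has its own conditions on when it may be done. For instance, a camera may have to run for two seconds before an object can be grasped. \citet{HS22} express such conditions in MTL and ask for a controller that resolves the choices of the program so that the conditions hold, whatever the environment does. Their main result (Theorem~10 in their paper) is that this problem is decidable over finite domains and finite traces.

In this paper, we give a simpler proof. We cut a timed word into a past and a future and colour each $s\in[0,1)$ by the Until formulas that the future makes true at the times $-s,-s-1,-s-2,\dots$. There are finitely many colours, and what a past requires of its future is a finite set of words of colours. A variant of the usual proof of Higman's lemma shows that, along any infinite execution, some past eventually dominates a later one. Hence a finite search suffices.

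The statement itself needs a correction. The definition of \citet{HS22} lets a controller depend on exact time stamps, whereas their procedure only searches for controllers that depend on a symbolic trace. For the first class the theorem is false, so we prove it for the second. Our contributions are
(i)~a self-contained proof that synthesis of symbolic controllers is decidable for finite-domain programs and full MTL over finite traces, with any given finite set of clock observations (Theorem~\ref{thm:main}), and
(ii)~a proof that the problem is undecidable for unrestricted controllers (Theorem~\ref{thm:undec}).
The first result does not depend on the second.

Section~\ref{sec:background} reviews earlier work. Sections~\ref{sec:esg} and~\ref{sec:mtl} recall programs and MTL, and Section~\ref{sec:control} states the control problem. Section~\ref{sec:approach} develops the decision procedure, and Section~\ref{sec:conclusion} concludes. All proofs are given in full after the references.

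\section{Background and Related Work}\label{sec:background}

\golog{} \citep{L97} is an agent programming language built on the situation calculus. MTL \citep{K90} attaches time intervals to the modalities of linear temporal logic. \citet{OW07} prove that MTL is decidable over finite timed words. They translate formulas to one-clock alternating timed automata and encode configurations as words sorted by fractional parts, extending the regions of \citet{AD94}.

\citet{DM02} study timed control with fixed resources, that is, with clocks and precision given in advance. \citet{BBC06} prove that MTL control of timed automata is decidable with fixed resources and undecidable without. Their positive result is the closest earlier work. \citet{HL21} apply it to \golog{} through a translation to timed automata, and \citet{HS22} adapt its proof to programs with clocks; see also \citet{H24}. That proof builds an alternating automaton, forms a product, takes a quotient by a bisimulation, and determinizes it. Termination then follows from closure theorems for better-quasi-orderings \citep{AN01}. We know of no proof that avoids this route.

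We keep two ideas from it: sorting by fractional parts, and pruning a game tree at dominated nodes \citep{ABO03}. The difference is that we never simulate one configuration by another. A whole prefix is summarized at once, from the semantics of MTL, and two prefixes are compared against the \emph{same} timed future.

Other ingredients also have precedents. Splitting an Until formula at the present is the idea behind formula progression \citep{BK98}, and \citet{BSV26} use timed obligations to simplify satisfiability checking for MTL without punctual intervals. Describing clock guards by temporal formulas is standard; see, e.g., \citet{HRS98}. Our Lemma~\ref{lem:ramsey} is a known consequence of the theory of better-quasi-orderings \citep{J99,AN01}. We prove it directly by the minimal bad sequence argument of \citet{NW63}, with Ramsey's theorem in place of the pigeonhole principle, a familiar device in that theory \citep{P17}.

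Finally, our undecidability proof adapts the channel encodings of \citet{BBC06} and \citet{B16}, in which one player produces a computation and the other points out errors. \citet{LLPP26} obtain related negative results for one-clock specifications.

\section{Timed $\mathcal{ESG}$}\label{sec:esg}

We recall what is needed of the logic of \citet{HS22}. A \emph{finite-domain basic action theory} $\Sigma$ provides finite sets $P$ of ground atoms, $A$ of actions, and $C$ of clocks. As in that paper, we fix one world, and thereby the set $F_0\subseteq P$ of atoms that hold initially. There are finitely many possible initial sets, which can be treated one at a time.

Quantifiers range over finite domains, and the axioms for preconditions, effects, and resets do not mention clock values. So from the current set $F\subseteq P$ one can compute whether a test holds, whether an action $a$ is possible, the set $F'$ of atoms that hold after $a$, and the set $Y\subseteq C$ of clocks that $a$ resets. Each action $a$ also has a \emph{guard} $g_a$, a conjunction of constraints $c\bowtie k$ with $c\in C$, $k\in\mathbb N$, and ${\bowtie}\in\{<,\leq,=,\geq,>\}$.

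\begin{definition}[Programs]
A \emph{program} consists of such a theory $\Sigma$ and an expression
\[
\delta ::= a \;\mid\; \alpha? \;\mid\; \delta;\delta \;\mid\; (\delta|\delta) \;\mid\; \delta\|\delta \;\mid\; \delta^* ,
\]
where $a\in A$ and $\alpha$ is a test over $\Sigma$. Let $\mi{nil}=\top?$. Relative to a set $F$, the \emph{final} expressions are: $\alpha?$ if $\alpha$ holds, $\delta^*$ always, $\delta_1|\delta_2$ if one part is final, and $\delta_1;\delta_2$ and $\delta_1\|\delta_2$ if both parts are. The \emph{steps} relative to $F$ are generated as follows. If $a$ is possible, then $a\xrightarrow{a}\mi{nil}$. If $\delta_1\xrightarrow{a}\rho$, then
\begin{gather*}
\delta_1;\delta_2\xrightarrow{a}\rho;\delta_2,\qquad
\delta_1^*\xrightarrow{a}\rho;\delta_1^*,\qquad
\delta_1\|\delta_2\xrightarrow{a}\rho\|\delta_2,\qquad
\delta_2\|\delta_1\xrightarrow{a}\delta_2\|\rho,\\
\delta_1|\delta_2\xrightarrow{a}\rho,\qquad
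\delta_2|\delta_1\xrightarrow{a}\rho,\qquad
\text{and, if $\delta_2$ is final,}\quad \delta_2;\delta_1\xrightarrow{a}\rho .
\end{gather*}
\end{definition}

\begin{definition}[Transitions]
A \emph{configuration} $(z,\nu,\rho)$ consists of a finite sequence $z$ of time-stamped actions, a valuation $\nu\colon C\to\Rp$, and a remaining program $\rho$. The initial configuration is $(\langle\rangle,\vec 0,\delta)$, at time $0$. Let $F$ be the set of atoms that hold after $z$. The configuration is \emph{final} if $\rho$ is final relative to $F$. For every step $\rho\xrightarrow{a}\rho'$ relative to $F$ and every delay $d\geq0$ with $\nu+d\models g_a$, it has a \emph{transition} to
\[
\bigl(z\cdot(a,t+d),\ (\nu+d)[Y:=0],\ \rho'\bigr),
\]
where $t$ is the last time stamp of $z$ (or $0$) and $Y$ is the set of clocks reset by $a$.
\end{definition}

If $z=(a_1,t_1)\dots(a_n,t_n)$ and $F_i$ is the set of atoms that hold after $i$ actions, the \emph{fluent trace} of the configuration is $(F_0,0)(F_1,t_1)\dots(F_n,t_n)$.

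\begin{lemma}\label{lem:finite}
One can compute a finite set $S(\delta)$ of expressions that contains $\delta$ and is closed under steps.
\end{lemma}

\section{Metric Temporal Logic (MTL)}\label{sec:mtl}

A \emph{timing} of a word $\gamma_1\dots\gamma_n$ over a finite alphabet is a timed word $(\gamma_1,\tau_1)\dots(\gamma_n,\tau_n)$ with real $\tau_1\leq\dots\leq\tau_n$. We allow negative time stamps, since only their differences matter.

\begin{definition}[Pointwise Semantics]
Formulas are built from atoms with $\neg$, $\wedge$, and $\Un{I}$, where $I$ is an interval whose endpoints are integers or infinite. An atom is a set of letters, and it holds at position $i$ if it contains $\gamma_i$. The formula $\alpha\Un{I}\beta$ holds at $i$ if there is $j>i$ such that $\tau_j-\tau_i\in I$, $\beta$ holds at $j$, and $\alpha$ holds at all positions strictly between $i$ and $j$. A nonempty timed word \emph{satisfies} a formula that holds at its first position. An untimed word \emph{admits} a formula if one of its timings satisfies it.
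\end{definition}

We write $\Fu_I\alpha$ for $\top\Un{I}\alpha$ and omit $I=\Rp$. The non-strict version $\Fo_I\alpha$ is $\alpha\vee\Fu_I\alpha$ if $0\in I$ and $\Fu_I\alpha$ otherwise, and $\Go\alpha=\neg\Fo\neg\alpha$. On fluent traces, $p\in P$ stands for the set of letters that contain $p$.

\section{The Control Problem}\label{sec:control}

The actions are partitioned into controllable actions and environment actions.

\begin{definition}[Control Problem]\label{def:control}
A \emph{controller} $\CR$ selects transitions. A configuration is \emph{reached} if selected transitions lead to it from the initial one. In every reached configuration we require:
\begin{enumerate}
\item[(C1)] $\CR$ selects a set of transitions of the program that leave this configuration;
\item[(C2)] this set contains all such transitions by environment actions;
\item[(C3)] this set is nonempty unless the configuration is final.
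\end{enumerate}
The controller \emph{enforces} an MTL formula $\phi$ if the fluent trace of every reached final configuration satisfies $\phi$. The \emph{control problem} asks whether such a controller exists.
\end{definition}

This is the problem of \citet[Definitions 21 and 23]{HS22}, with traces checked in final configurations as in their game. Infinite executions are unconstrained. One may instead check only the reached configurations in which nothing is selected. We call this the \emph{maximal-trace variant}, and our results cover it too. A specification of undesired behavior is handled by negating it.

Definition~\ref{def:control} does not limit what a controller knows about time, and this is too generous:

\begin{theorem}\label{thm:undec}
For unrestricted controllers, the control problem is undecidable, even for finite-domain programs with one clock whose controllable actions can only occur with zero delay. This remains so in the maximal-trace variant, and also if all executions are required to terminate.
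\end{theorem}

The conflict with \citet{HS22} arises in the proof of their Theorem~8, which identifies strategies on timed configurations with strategies on their determinized quotient. The latter see only the symbolic trace and the remaining program. We now define this class, with optional clock observations added.

\begin{definition}[Symbolic Controller]\label{def:symbolic}
An \emph{observation set} is a finite set $O$ of guards such that every valuation satisfies exactly one of them. The \emph{symbol} of a transition is $(a,o,Y,F')$, where $a$ is its action, $o\in O$ is the guard that holds at $\nu+d$, $Y$ is the set of clocks reset, and $F'$ is the new set of atoms. The guard of this symbol is $g_a\wedge o$. The \emph{symbolic trace} of an execution is its sequence of symbols, preceded by a special symbol $\iota=(\mi{init},\top,C,F_0)$ with guard $\top$.

A controller is \emph{$O$-symbolic} if its decision to select a transition depends only on the symbolic trace so far, the symbol of the transition, and the remaining programs before and after it.
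\end{definition}

The procedure of \citet{HS22} concerns $O=\{\top\}$. No bound is placed on the memory of a symbolic controller.

\begin{example}
Suppose that switching on the camera resets $c$, and that grasping is controllable and has a trivial guard. With $O=\{\top\}$, a controller can only allow or forbid grasping. With $O=\{c<2,\ c\geq2\}$, it can allow grasping once the camera has run for two time units.
\end{example}

\section{Approach}\label{sec:approach}

We proceed in three steps:
(1)~we turn the program into a finite graph and move all timing conditions into formulas,
(2)~we summarize each symbolic trace by a finite set of words, and
(3)~we use the summaries to prune the game tree.

\begin{definition}[Symbolic Execution]
Let $\Gamma$ be the finite set of symbols. The \emph{program graph} has the vertices $(F,\rho)$ with $F\subseteq P$ and $\rho\in S(\delta)$, and the initial vertex $(F_0,\delta)$. For each step $\rho\xrightarrow{a}\rho'$ relative to $F$ and each $o\in O$, it has an edge from $(F,\rho)$ to $(F',\rho')$ labeled $(a,o,Y,F')$, where $Y$ and $F'$ are determined by $F$ and $a$.

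A path from the initial vertex has the \emph{position} $(x,q)$, where $x$ is $\iota$ followed by the labels of the path and $q$ is its last vertex. A \emph{strategy} $f$ assigns a set $f(x,q)$ of edges leaving $q$ to each position $(x,q)$ that it \emph{reaches}, i.e., that results from following assigned edges.
\end{definition}

Let $\CR_f$ select all transitions along the edges chosen by $f$. By Definition~\ref{def:symbolic}, the $O$-symbolic controllers are exactly those $\CR_f$ that satisfy (C2) and (C3). These two conditions, the guards, and the specification can all be expressed in MTL:

\begin{lemma}\label{lem:formulas}
For each vertex $q$ and each set $U$ of edges leaving $q$, one can compute an MTL formula $\theta_{q,U}$ over $\Gamma$ with the following property. For every strategy $f$, $\CR_f$ is a controller that enforces $\phi$ iff $f$ reaches no position $(x,q)$ such that $x$ admits $\theta_{q,f(x,q)}$. Such formulas can also be computed for the maximal-trace variant.
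\end{lemma}

From here on, neither programs nor clocks play a role.

\subsection{Summaries}

Fix a finite set $\Theta$ of formulas. Let $\mathcal U$ be the set of their Until subformulas, and let $K\geq1$ be an integer larger than all their finite interval endpoints.

A \emph{future} is a possibly empty timed word $v$ with non-negative time stamps. For $d\geq0$, let $T_v(d)$ be the set of formulas in $\mathcal U$ that hold at an extra position placed in front of $v$ at time $-d$. The letter at that position is irrelevant because Until is strict. By the choice of $K$, the set $T_v(d)$ is the same for all $d\geq K$.

Given $x=\gamma_1\dots\gamma_n$ with $n\geq1$ and \emph{ages} $d_1\geq\dots\geq d_n\geq0$, let $x[\vec d\,]=(\gamma_1,-d_1)\dots(\gamma_n,-d_n)$. The witness of an Until formula in $x[\vec d\,]\,v$ lies either in $x$ or in $v$. So, with $T_i=T_v(d_i)$, the formula $\alpha\Un{I}\beta\in\mathcal U$ holds at $i\leq n$ iff
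\begin{itemize}
\item for some $j$ with $i<j\leq n$ and $d_i-d_j\in I$, $\beta$ holds at $j$ and $\alpha$ holds at $i+1,\dots,j-1$, or
\item $\alpha$ holds at $i+1,\dots,n$ and $\alpha\Un{I}\beta\in T_i$.
\end{itemize}
We can apply this rule, with the usual rules for atoms and connectives, to \emph{arbitrary} sets $T_1,\dots,T_n\subseteq\mathcal U$. This defines a truth value $\mathrm{eval}(\theta,x,\vec d,\vec T)$ for $\theta\in\Theta$ at position~$1$. By induction on formulas:
\begin{enumerate}
\item[(E1)] if $T_i=T_v(d_i)$ for all $i$, the value is true iff $x[\vec d\,]\,v$ satisfies $\theta$;
\item[(E2)] the value depends on $\vec d$ only through comparisons of the differences $d_i-d_j$ with integers.
\end{enumerate}

A \emph{colour} is a map $\lambda$ from $\mathbb N$ to subsets of $\mathcal U$ that is constant from $K$ on. There are finitely many colours. A future $v$ gives each $s\in[0,1)$ the colour $\lambda^v_s\colon k\mapsto T_v(k+s)$.

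\begin{definition}[Summary]
Let $x$ have length $n\geq1$. A \emph{grid} for $x$ is a non-increasing sequence of ages $d_i=k_i+r_i/n$ with integers $0\leq k_i<nK$ and $0\leq r_i<n$. The \emph{summary} $H(x)$ is the set of words
\[
\theta\,\lambda_0\lambda_1\dots\lambda_{n-1},
\]
consisting of a formula $\theta\in\Theta$ and $n$ colours, such that $\mathrm{eval}(\theta,x,\vec d,\vec T)$ is true for some grid $\vec d$ and $T_i=\lambda_{r_i}(k_i)$.
\end{definition}

Thus $H(x)$ is a computable finite set of words over one finite alphabet, the disjoint union of $\Theta$ and the colours. Intuitively, it lists the patterns of colours that a future can show to make $\theta$ true.

\begin{example}
Let $\chi=(a\rightarrow\Fu_{[1,1]}b)$, $\theta=\Go\chi$, and $x=aa$. The grid $(\frac12,0)$ puts $\theta\lambda_0\lambda_1$ into $H(x)$ when $\Fu_{[1,1]}b$ belongs to both $\lambda_0(0)$ and $\lambda_1(0)$, and $\Fu\neg\chi\notin\lambda_1(0)$. That is, the future answers both occurrences of $a$ and contains no violation of its own.
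\end{example}

Write $g\preceq h$ if $g$ is a \emph{subword} of $h$, i.e., results from $h$ by deleting letters. Write $H\sqsubseteq H'$ if every word in $H'$ has a subword in $H$. Say that $u$ \emph{dominates} $x$ if, for all $y\in\Gamma^*$ and $\theta\in\Theta$, $uy$ admits $\theta$ whenever $xy$ does. Domination is reflexive and transitive, and it is preserved when the same letter is appended to both words.

\begin{lemma}\label{lem:summary}
Let $u,x\in\Gamma^+$.
\begin{enumerate}
\item It is decidable whether $x$ admits a given $\theta\in\Theta$.
\item If $H(u)\sqsubseteq H(x)$, then $u$ dominates $x$.
\end{enumerate}
\end{lemma}

\subsection{Timed Games}

Positions and strategies make sense in any labeled graph, so we can state the remaining problem abstractly.

\begin{definition}[Timed Game]
A \emph{timed game} consists of a finite graph with edges labeled in $\Gamma$, an initial vertex, an initial symbol $\iota$, and an MTL formula $\theta_{q,U}$ for each vertex $q$ and set $U$ of edges leaving $q$. The set $U$ is \emph{safe} at $(x,q)$ if $x$ does not admit $\theta_{q,U}$. A strategy is \emph{winning} if its choice is safe at every position that it reaches.
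\end{definition}

Lemma~\ref{lem:formulas} reduces symbolic control to such a game. Although we do not need it, the game on the determinized quotient in \citet{HS22} also fits this form. There, a validity function restricts the choices according to the actions that can extend the symbolic trace. The symbolic traces that have a timing respecting all guards form an effectively regular language \citep{AD94}. After a product with a deterministic finite automaton, validity therefore depends only on the vertex, and invalid choices can be given the formula $\top$.

\subsection{Decidability}

It remains to see that domination eventually occurs along every execution.

\begin{lemma}\label{lem:ramsey}
For every infinite sequence $H_0,H_1,\dots$ of finite sets of words over a fixed finite alphabet, there are $i<j$ with $H_i\sqsubseteq H_j$.
\end{lemma}

We can therefore unfold the graph and stop at a node as soon as an ancestor with the same vertex has a summary that is $\sqsubseteq$-below its own. The resulting tree is finite, and a safe choice at the ancestor remains safe at the node.

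\begin{theorem}\label{thm:game}
It is decidable whether a timed game has a winning strategy. If it has one, a computable winning strategy can be constructed.
\end{theorem}

Together with Lemmas~\ref{lem:finite} and~\ref{lem:formulas}, this gives the main result.

\begin{theorem}\label{thm:main}
Given a finite-domain \golog{} program with clocks, a partition of its actions, an observation set $O$, and an MTL formula $\phi$ interpreted over finite traces, it is decidable whether an $O$-symbolic controller enforces $\phi$. If so, such a controller can be constructed. The same holds in the maximal-trace variant.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

For finite-domain \golog{} programs and MTL over finite traces, synthesis of symbolic controllers is decidable by a direct argument. A symbolic trace is summarized by the colour patterns that complete it to a violation, and the subword order on these patterns bounds the search. Controllers that see exact time stamps make the problem undecidable.

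Our summaries are designed to keep the proof short, and we make no claim about their efficiency. It would be interesting to see whether a compact representation makes them useful in a synthesis tool.

\begin{thebibliography}{99}\small

\bibitem[Abdulla et~al.(2003)]{ABO03}
P.~A. Abdulla, A.~Bouajjani, and J.~d'Orso. Deciding monotonic games. In \emph{CSL}, 2003.

\bibitem[Abdulla and Nyl\'en(2001)]{AN01}
P.~A. Abdulla and A.~Nyl\'en. Timed Petri nets and BQOs. In \emph{ICATPN}, 2001.

\bibitem[Alur and Dill(1994)]{AD94}
R.~Alur and D.~L. Dill. A theory of timed automata. \emph{Theoretical Computer Science} 126(2), 1994.

\bibitem[Bacchus and Kabanza(1998)]{BK98}
F.~Bacchus and F.~Kabanza. Planning for temporally extended goals. \emph{Annals of Mathematics and Artificial Intelligence} 22, 1998.

\bibitem[Bouyer et~al.(2006)]{BBC06}
P.~Bouyer, L.~Bozzelli, and F.~Chevalier. Controller synthesis for MTL specifications. In \emph{CONCUR}, 450--464, 2006.

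\bibitem[Bouyer et~al.(2026)]{BSV26}
P.~Bouyer, B.~Srivathsan, and V.~Vishwanath. A simple obligation to Metric Interval Temporal Logic. arXiv:2607.13598, 2026.

\bibitem[Brand and Zafiropulo(1983)]{BZ83}
D.~Brand and P.~Zafiropulo. On communicating finite-state machines. \emph{Journal of the ACM} 30(2), 1983.

\bibitem[Brihaye et~al.(2016)]{B16}
T.~Brihaye, M.~Esti\'evenart, G.~Geeraerts, H.-M. Ho, B.~Monmege, and N.~Sznajder. Real-time synthesis is hard! In \emph{FORMATS}, 105--120, 2016.

\bibitem[D'Souza and Madhusudan(2002)]{DM02}
D.~D'Souza and P.~Madhusudan. Timed control synthesis for external specifications. In \emph{STACS}, 2002.

\bibitem[Henzinger et~al.(1998)]{HRS98}
T.~A. Henzinger, J.-F. Raskin, and P.-Y. Schobbens. The regular real-time languages. In \emph{ICALP}, 1998.

\bibitem[Hofmann(2024)]{H24}
T.~Hofmann. Towards bridging the gap between high-level reasoning and execution on robots. arXiv:2401.00880, 2024.

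\bibitem[Hofmann and Lakemeyer(2021)]{HL21}
T.~Hofmann and G.~Lakemeyer. Controller synthesis for Golog programs over finite domains with metric temporal constraints. arXiv:2102.09837, 2021.

\bibitem[Hofmann and Schupp(2022)]{HS22}
T.~Hofmann and S.~Schupp. Controlling Golog programs against MTL constraints. arXiv:2204.03596, 2022.

\bibitem[Jan\v{c}ar(1999)]{J99}
P.~Jan\v{c}ar. A note on well quasi-orderings for powersets. \emph{Information Processing Letters} 72, 1999.

\bibitem[Koymans(1990)]{K90}
R.~Koymans. Specifying real-time properties with metric temporal logic. \emph{Real-Time Systems} 2(4), 1990.

\bibitem[Lasota et~al.(2026)]{LLPP26}
S.~Lasota, M.~Lehaut, J.~Parreaux, and R.~Pi\'orkowski. One-clock synthesis problems. arXiv:2601.04902, 2026.

\bibitem[Levesque et~al.(1997)]{L97}
H.~J. Levesque, R.~Reiter, Y.~Lesp\'erance, F.~Lin, and R.~B. Scherl. GOLOG: A logic programming language for dynamic domains. \emph{Journal of Logic Programming} 31, 1997.

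\bibitem[Nash-Williams(1963)]{NW63}
C.~St.~J.~A. Nash-Williams. On well-quasi-ordering finite trees. \emph{Proceedings of the Cambridge Philosophical Society} 59, 1963.

\bibitem[Ouaknine and Worrell(2007)]{OW07}
J.~Ouaknine and J.~Worrell. On the decidability and complexity of Metric Temporal Logic over finite words. \emph{Logical Methods in Computer Science} 3(1), 2007.

\bibitem[Pequignot(2017)]{P17}
Y.~Pequignot. Towards better: A motivated introduction to better-quasi-orders. \emph{EMS Surveys in Mathematical Sciences} 4(2), 185--218, 2017.

\bibitem[Ramsey(1930)]{R30}
F.~P. Ramsey. On a problem of formal logic. \emph{Proceedings of the London Mathematical Society} 30, 1930.

\end{thebibliography}

\section*{Proofs}

We first prove decidability and then the independent Theorem~\ref{thm:undec}.

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
With operators applied elementwise to sets, let
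\begin{align*}
S(a)&=\{a,\mi{nil}\}, & S(\delta_1;\delta_2)&=(S(\delta_1);\delta_2)\cup S(\delta_2),\\
S(\alpha?)&=\{\alpha?\}, & S(\delta_1|\delta_2)&=\{\delta_1|\delta_2\}\cup S(\delta_1)\cup S(\delta_2),\\
S(\delta_1^*)&=\{\delta_1^*\}\cup(S(\delta_1);\delta_1^*), & S(\delta_1\|\delta_2)&=S(\delta_1)\,\|\,S(\delta_2).
\end{align*}
Both properties follow from the step rules by induction on $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:formulas}]
Read each $p\in P$ as the set of symbols whose last component contains $p$, so that $\phi$ is a formula over $\Gamma$. Let $\mi{rst}_c$ be the set of symbols that reset $c$; it contains $\iota$. Let $I_{\gamma,c}\subseteq\Rp$ be the interval of values that the guard of $\gamma$ allows for $c$.

\textbf{Guards.} The value of a clock is the time since its last reset. So a timing of a symbolic trace respects all guards iff it satisfies
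\[
\mi{run}=\bigwedge_{\gamma,c,J}\Go\bigl(\mi{rst}_c\rightarrow\neg((\neg\mi{rst}_c)\Un{J}\gamma)\bigr),
\]
where $J$ ranges over the at most two maximal intervals of $\Rp\setminus I_{\gamma,c}$. By induction on length, the configurations reached by $\CR_f$ are exactly those given by a position $(x,q)$ reached by $f$ and a timing of $x$ that starts at $0$ and satisfies $\mi{run}$.

\textbf{Enabled edges.} Add a clock $\mi{now}$ that every symbol resets, with $I_{\gamma,\mi{now}}=\Rp$. For each clock $c$, the formula $\mi{last}_c=\mi{rst}_c\wedge\neg\Fu\mi{rst}_c$ holds at a unique position; let $t_c$ be its time stamp. An edge labeled $\gamma$ can be taken next iff the intervals $t_c+I_{\gamma,c}$ have a common point. Finitely many intervals on the line have a common point iff any two of them, possibly equal, meet. Those of $c$ and $c'$ meet iff $t_{c'}-t_c$ lies in the interval of differences $I_{\gamma,c}-I_{\gamma,c'}$. Taking each pair in the order of its last resets, we obtain the condition
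\[
\mi{en}_\gamma=\bigwedge_{c,c'}\Go\bigl(\mi{last}_c\wedge\Fo\mi{last}_{c'}\rightarrow\Fo_{I_{\gamma,c}-I_{\gamma,c'}}\,\mi{last}_{c'}\bigr).
\]
For a set $U$ of edges, let $\mi{en}(U)$ be the disjunction of $\mi{en}_\gamma$ over their labels.

\textbf{Violations.} Let $E_q$ be the set of environment edges leaving $q=(F,\rho)$, and put
\[
\theta_{q,U}=\mi{run}\wedge\bigl(\mi{en}(E_q\setminus U)\vee\beta\bigr),\qquad
\beta=\begin{cases}\neg\phi&\text{if $\rho$ is final relative to $F$,}\\ \neg\mi{en}(U)&\text{otherwise.}\end{cases}
\]
The first disjunct says that (C2) fails. The second says that $\phi$ fails in a final configuration or that (C3) fails. Condition (C1) holds by construction. For the maximal-trace variant, replace $\neg\phi$ by $\neg\phi\wedge\neg\mi{en}(U)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:summary}]
For $x$ of length $n\geq1$, $y\in\Gamma^*$, and $\theta\in\Theta$, we claim:
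\begin{quote}
$(*)$\quad $xy$ admits $\theta$ iff $\theta\,\lambda^v_{s_0}\dots\lambda^v_{s_{n-1}}\in H(x)$ for some future $v$ that is a timing of $y$ and some $0\leq s_0<\dots<s_{n-1}<1$.
\end{quote}
Fix $v$ and the $s_r$, and compare a grid $d_i=k_i+r_i/n$ with the ages $d'_i=k_i+s_{r_i}$. The two sequences have the same integer parts and the same order of fractional parts. Hence $d_i-d_j$ and $d'_i-d'_j$ compare alike with every integer. Moreover, $\lambda^v_{s_{r_i}}(k_i)=T_v(d'_i)$. By (E1) and (E2), this grid puts the word in $(*)$ into $H(x)$ iff $x[\vec d'\,]\,v$ satisfies $\theta$. This proves the direction from right to left.

Conversely, take a timing of $xy$ that satisfies $\theta$. Shorten every delay larger than $K$ to $K$, which changes no test $\tau_j-\tau_i\in I$. Translate the result so that $x$ ends at time $0$, and let $v$ be the part that times $y$. The ages in $x$ are now below $nK$ and have at most $n$ distinct fractional parts. Extend these to $n$ numbers $s_0<\dots<s_{n-1}$ in $[0,1)$. Then the ages have the form $\vec d'$ above, and $(*)$ follows.

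For the first part of the lemma, let $y$ be empty. Then $T_v(d)=\emptyset$ for all $d$, so $(*)$ asks whether one specific word is in $H(x)$.

For the second part, let $xy$ admit $\theta$. The word provided by $(*)$ has a subword in $H(u)$. That subword consists of a formula and $|u|$ colours, so it is $\theta$ followed by the colours that the same $v$ gives to an increasing sequence in $[0,1)$. By $(*)$ for $u$, the word $uy$ admits $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ramsey}]
Call a sequence \emph{bad} if it violates the lemma, and let the \emph{size} of a set be the total length of its words. Suppose that a bad sequence exists. Choose $H_0,H_1,\dots$ successively, each of least size such that the sets chosen so far begin a bad sequence. The resulting sequence is bad. For all $i<j$, pick $h_{ij}\in H_j$ with no subword in $H_i$. No $H_i$ contains the empty word, as that is a subword of $h_{i,i+1}$. So every $h_{ij}$ has a first letter.

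Ramsey's theorem \citep{R30} states that, for every partition of the pairs of natural numbers into finitely many classes, some infinite set has all its pairs in one class. It yields a letter $a$ and indices $j_0<j_1<\cdots$ such that $h_{ij}$ begins with $a$ whenever $i<j$ are among these indices.

Let $h^-$ be $h$ without its first letter if that letter is $a$, and $h$ itself otherwise. Then $h^-\preceq h\preceq a\,h^-$. With $H^-=\{h^-\mid h\in H\}$, consider
\[
H_0,\ \dots,\ H_{j_1-1},\ H^-_{j_1},\ H^-_{j_2},\ \dots
\]
Two unchanged sets are still separated by their witness. Let $j\in\{j_1,j_2,\dots\}$. If $i<j_1$, then $h^-_{ij}$ has no subword in $H_i$, since $h^-_{ij}\preceq h_{ij}$. If $i<j$ is in $\{j_1,j_2,\dots\}$, then $h^-_{ij}$ has no subword in $H^-_i$, since $g^-\preceq h^-_{ij}$ with $g\in H_i$ would give $g\preceq a\,g^-\preceq a\,h^-_{ij}=h_{ij}$.

So the new sequence is bad. But $H_{j_1}$ contains $h_{j_0j_1}$, which begins with $a$, so $H^-_{j_1}$ has smaller size than $H_{j_1}$. This contradicts the choice of $H_{j_1}$.
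\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Let $\Theta$ be the set of all $\theta_{q,U}$. Unfold the graph into the tree of paths from the initial vertex. A node with position $(x,q)$ is \emph{covered} if a proper ancestor has a position $(u,q)$ with $H(u)\sqsubseteq H(x)$. Covered nodes are not expanded. An infinite branch would visit some vertex infinitely often, and would thus contain a covered node by Lemma~\ref{lem:ramsey}. The tree is finitely branching and has no infinite branch, so it is finite by K\H{o}nig's lemma.

Label the tree from the leaves up. A covered node is \emph{good}. An uncovered node is good if some set $U$ is safe at its position and all its children along $U$ are good. By the first part of Lemma~\ref{lem:summary}, the labeling is computable. We show that the root is good iff there is a winning strategy.

If $f$ is winning, then every node whose position is reached by $f$ is good, by induction from the leaves. In particular, the root is good.

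Conversely, let the root be good. Fix a suitable set $U$ at each uncovered good node, and let $\mathcal T$ be the subtree obtained by following these sets from the root. We define $f$ by induction on the length of positions. To each reached position $(x,q)$ we attach an uncovered node of $\mathcal T$ with a position $(u,q)$ such that $u$ dominates $x$. To the initial position we attach the root.

Let $f(x,q)$ be the set fixed at the attached node. It is safe at $(u,q)$, and hence at $(x,q)$ by domination. If it contains an edge to $q'$ labeled $\gamma$, the corresponding child is in $\mathcal T$ and has position $(u\gamma,q')$, and $u\gamma$ dominates $x\gamma$. If this child is uncovered, attach it to $(x\gamma,q')$. Otherwise attach an ancestor that covers it. That ancestor is an uncovered node of $\mathcal T$, and its trace dominates $x\gamma$ by Lemma~\ref{lem:summary} and transitivity. If a position is reached in several ways, use the first in some fixed order. The strategy $f$ is computable and winning.
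\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:finite}, the program graph is finite and computable. With the formulas of Lemma~\ref{lem:formulas}, it is a timed game whose winning strategies $f$ yield exactly the $O$-symbolic controllers $\CR_f$ that enforce $\phi$. Apply Theorem~\ref{thm:game}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
A \emph{queue machine} has finitely many states and messages, an initially empty first-in first-out queue, and two non-initial halting states $\mi{yes}$ and $\mi{no}$. Every other state has either a single instruction that writes a message, or one instruction for each message $m$ that reads $m$ from the head of the queue. Each instruction names the next state, so the machine has a unique maximal run. Queue machines simulate Turing machines \citep{BZ83}. Since accepting and rejecting Turing machines are recursively inseparable, no always-terminating algorithm accepts all queue machines that reach $\mi{yes}$ and rejects all that reach $\mi{no}$.

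\textbf{The instance.} Given a machine $M$, make each instruction an environment action that is possible in its source state and has a trivial guard. Fluents record the current state. Further fluents $\mi{wr}_m$ and $\mi{rd}_m$ say that the most recent action wrote or read $m$. The queue is not stored. There is one clock $c$, which every action resets. The controllable actions $\mi{pass}$ and $\mi{stop}$ have the guard $c=0$ and leave the machine state unchanged. The action $\mi{stop}$ is always possible, and $\mi{pass}$ is possible in non-halting states. With $e$ the nondeterministic choice among all instructions, let
\[
\delta=e;\ (\mi{pass};e)^*;\ \mi{stop}.
\]
Put $\mi{wr}=\bigvee_m\mi{wr}_m$, $\mi{rd}=\bigvee_m\mi{rd}_m$, $\mi{ins}=\mi{wr}\vee\mi{rd}$, and $\ell_m=\mi{rd}_m\wedge\neg\Fu\mi{ins}$. The specification is $\phi=\mi{err}\vee\Fu\mi{yes}$, where
\begin{align*}
\mi{err}={}&\Fu(\mi{ins}\wedge\Fu_{[0,0]}\mi{ins})\ \vee\ \Fu(\mi{wr}\wedge\Fu_{[1,\infty)}\mi{ins}\wedge\neg\Fu_{[1,1]}\mi{rd})\\
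&\vee\ \bigvee_m\bigl(\Fu\ell_m\wedge\neg\Fu(\mi{wr}_m\wedge\Fu_{[1,1]}\ell_m)\bigr).
\end{align*}
The truth of $\mi{err}$ depends only on the timed sequence of instructions in an execution. Call this sequence \emph{clean} if $\mi{err}$ is false for each of its nonempty prefixes.

\textbf{A clean sequence is a prefix of the run of $M$.} By the first disjunct, its time stamps strictly increase. Consider the prefix that ends with a read of $m$ at time $t$. By the third disjunct, $m$ was written at time $t-1$. By the second, every earlier write is followed by a read exactly one time unit later. So $t\mapsto t-1$ maps the reads, in order, onto an initial segment of the writes and preserves messages. Thus the $k$th read follows the $k$th write and returns its message.

\textbf{A finite run of $M$ has a clean timing.} We maintain that, just after each instruction, every unread write is less than one time unit old. Perform a write after a positive delay small enough to preserve this. Perform a read exactly one time unit after the write it consumes. That delay is positive, and the remaining writes are younger, so the invariant is preserved. All three disjuncts of $\mi{err}$ are then false on every prefix.

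\textbf{The reduction.} Suppose that $M$ reaches $\mi{yes}$. Let the controller allow all instructions. After each one, it selects $\mi{stop}$ if $\mi{err}$ holds or the state is halting, and $\mi{pass}$ otherwise. It passes only after clean sequences, which are prefixes of the finite run of $M$. So every execution terminates, and it ends with $\mi{err}$ true or in the state $\mi{yes}$. The controller enforces $\phi$ in all three versions of the problem.

Suppose that $M$ reaches $\mi{no}$, and take any controller. Follow a clean timing of the run of $M$. By (C2), each next instruction is selected. By (C3), $\mi{pass}$ or $\mi{stop}$ is selected after it, with zero delay. In the state $\mi{no}$ only $\mi{stop}$ is possible, so $\mi{stop}$ is selected after some prefix. This reaches a final configuration without successors whose fluent trace satisfies neither $\mi{err}$ nor $\Fu\mi{yes}$. So no controller enforces $\phi$ in any of the three versions.

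A decision procedure for any version would therefore separate the two kinds of machines, which is impossible.
\end{proof}

\end{document}
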